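\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Wavefront Layers Strategy for One-Shot Formation of Arbitrary Well-Separated Planar Patterns in Near-Minimum Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies how $n$ interchangeable discs of diameter $d$ can form a prescribed pattern in the obstacle-free plane when each receives a single command: wait for a given time, then travel along one straight segment at the common speed $v$. Suppose that the initial positions are pairwise at least $36d$ apart, and likewise the goals. Both sets are otherwise arbitrary. It is proved that a collision-free plan of this kind always exists, can be computed with $O(n^3)$ real-number operations, and ends by time $(B+36d\ln n+4d)/v$. Here $B$ is the bottleneck distance between the two sets, so no motion of speed at most $v$ can end before $B/v$. If the separation is a much larger constant multiple of $d$, the excess over $B$ can be made $O(d\log(2+B/d))$ for any number of agents. The construction divides the swarm into thin wavefronts, using the dual variables of an assignment problem with exponential cost, and removes all crossings inside each wavefront. Examples show that waiting is necessary, that an excess of order $d$ is unavoidable, and that keeping a bottleneck-optimal assignment can cost an excess of $(n-2)d$.
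\end{abstract}

\section{Introduction}

A swarm with little sensing or communication is easiest to operate if its whole motion can be fixed in advance by one short message per agent. Kumar and Ratnoo \cite{kumar} gave such a \emph{one-shot} policy for circular formation. They sort the agents into convex layers and send each along a straight line, at a common speed, to an enclosing circle. Their guarantee is for point agents, and the positions on the circle are chosen by the policy. Discs are examined by simulation, where some conflicts remain, and other target shapes are left for future work. The general question behind that work is whether agents of positive size can form any prescribed pattern with one straight move each at identical speed, and how much time this restriction costs.

Earlier methods meet some of these requirements. SCRAM \cite{scram} handles arbitrary patterns with straight paths, identical speeds and minimum completion time, but only for points. Its lexicographic bottleneck assignment is used for agents of positive size in \cite{wood}, provided that the safety distance is below a robustness margin of the assignment. That margin can be arbitrarily small for widely separated agents. CAPT \cite{capt} guarantees safety for discs whose starts, and whose goals, are more than $\sqrt2\,d$ apart. It requires each speed to be proportional to the length of the segment, and it minimizes the sum of squared lengths rather than the completion time. The method in \cite{catora} addresses completion time, again using trajectories of equal duration and hence unequal speeds. Departure delays are used in \cite{gravell} to repair conflicts after goals have been assigned, and the resulting loss of time is assessed numerically.

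In computational geometry, separated discs can be moved among obstacles with near-minimum total path length, essentially one at a time and along paths that may bend \cite{solovey,farhana}. Without separation, $2n-1$ successive straight moves suffice in the free plane \cite{coins}, and about $5n/3$ can be necessary \cite{dj}. One move per disc is obtained in \cite{halperin} by allowing the target pattern to be displaced.

To the best of my knowledge, no earlier result gives identical-speed, single-segment motion to an arbitrary pattern in nearly minimum time, with a clearance that is a fixed fraction of the separation. The contributions of this article, all for the obstacle-free plane and with departure delays allowed, are the following.
\begin{enumerate}
\item At separation $36d$, every pattern can be formed in one shot by time $(B+36d\ln n+4d)/v$, where $B/v$ is the optimal time when collisions are ignored (Theorem \ref{th:main}). Uniform circular formation is a special case.
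\item At separation $Kd$, for a large absolute constant $K$, time $(B+O(d\log(2+B/d)))/v$ suffices, regardless of the size of the swarm (Theorem \ref{th:local}).
\item Both results rest on an uncrossing theorem for wavefronts, in which the error does not accumulate however many goals are exchanged (Theorem \ref{th:uncross}).
\item At any fixed separation, simultaneous departure can be infeasible, time $B/v$ can be unattainable, and the bottleneck-optimal assignment can force an excess that is linear in $n$.
\end{enumerate}

Section \ref{sec:pre} introduces wavefront layers, and Section \ref{sec:prob} states the problem. Section \ref{sec:main} gives the policy and its guarantees. Section \ref{sec:ex} contains the three examples, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

A set is \emph{$\Delta$-separated} if its points are pairwise at distance at least $\Delta$. In this section, $X=\{x_1,\dots,x_n\}$ and $Y=\{y_1,\dots,y_n\}$ are $1$-separated subsets of $\mathbb R^2$, called the starts and the goals. A start and a goal are regarded as different objects even if they occupy the same point. The direction of a pair $(x,y)$ is the unit vector $u(x,y)$ with $y-x=|x-y|\,u(x,y)$, chosen arbitrarily if $x=y$. The pairs $(x_i,y_i)$ are called the \emph{reference pairs}, and $L_i=|x_i-y_i|$.

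\subsection{Assignment Duality}

The following fact is standard \cite{kuhn,burkard}.

\begin{proposition}\label{pr:dual}
If the identity minimizes $\sum_i c_{i\pi(i)}$ over all permutations $\pi$, then there are real numbers $a_i,b_i$ with $b_j-a_i\le c_{ij}$ for all $i,j$ and $b_i-a_i=c_{ii}$. For any $n\times n$ cost matrix, an optimal permutation and such numbers can be found with $O(n^3)$ arithmetic operations.
\end{proposition}

\begin{definition}
A \emph{chart} on $J\subseteq\{1,\dots,n\}$ consists of numbers $a_i<b_i$, $i\in J$, such that $b_j-a_i\le e^{|x_i-y_j|}$ for all $i,j\in J$. Put $\ell_i=b_i-a_i$. Given $\theta_i\in(0,1)$, the \emph{mark} of $i$ and the \emph{weights} of $x_i$ and $y_i$ are
\begin{equation}\label{eq:weights}
M_i=a_i+\theta_i\ell_i,\qquad
\alpha(x_i)=\tfrac12\ln(2\theta_i\ell_i),\qquad
\beta(y_i)=\tfrac12\ln\big(2(1-\theta_i)\ell_i\big).
\end{equation}
\end{definition}

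Since $b_j-a_i=(M_i-a_i)+(b_j-M_j)+(M_j-M_i)$, every chart satisfies
\begin{equation}\label{eq:key}
e^{|x_i-y_j|}\ \ge\ \frac{e^{2\alpha(x_i)}+e^{2\beta(y_j)}}{2}+M_j-M_i
\qquad(i,j\in J).
\end{equation}

\subsection{Wavefront Layers}

Given weights, the \emph{slack} of a pair is
\[
s(x,y)=|x-y|-\alpha(x)-\beta(y).
\]
Throughout, $0<\kappa\le\kappa_0:=-\frac12\ln0.99$. Note that $3\kappa_0<0.0151$.

\begin{definition}
A \emph{$\kappa$-layer} is a set of reference pairs, each of slack at most $\kappa$, such that every start $x$ and every goal $y$ occurring in the set satisfy
\begin{equation}\label{eq:layer}
e^{|x-y|}\ \ge\ \tfrac12\big(e^{2\alpha(x)}+e^{2\beta(y)}\big).
\end{equation}
\end{definition}

Inequality \eqref{eq:layer} is equivalent to $s(x,y)\ge\ln\cosh(\alpha(x)-\beta(y))$, so all slacks in a layer are nonnegative. By \eqref{eq:key}, it holds among indices that have the same mark in some chart. The name reflects the following picture. If each start $x$ of the layer emits a unit-speed wave at time $-\alpha(x)$, then each goal $y$ is first reached between times $\beta(y)$ and $\beta(y)+\kappa$.

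Two segments \emph{cross} if they meet in exactly one point, which is interior to both.

\begin{proposition}\label{pr:layer}
Pairs formed from the starts and goals of a $\kappa$-layer have the following properties.
\begin{enumerate}[label=(P\arabic*)]
\item Two pairs of slack at most $6\kappa$ with a common start or a common goal differ in length by at most $0.54$.
\item Let $s(x,y)\le3\kappa$. Every $x'\in X\setminus\{x\}$ with $|x'-y|\ge2\beta(y)-0.7$ is at distance at least $1/20$ from the segment $xy$. So is every $y'\in Y\setminus\{y\}$ with $|x-y'|\ge2\alpha(x)-0.7$.
\item Let $(x,y)$ and $(x',y')$ have slack at most $3\kappa$, with $x\ne x'$ and $y\ne y'$. Then their segments are at distance at least $1/20$, or they cross. If they cross, their directions differ by less than $9^\circ$, and
\begin{equation}\label{eq:swap}
|x-y'|+|x'-y|<|x-y|+|x'-y'|.
\end{equation}
\end{enumerate}
\end{proposition}

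\begin{proof}
We have $|x-y|-2\beta(y)=\alpha(x)-\beta(y)+s(x,y)$, and symmetrically for $|x-y|-2\alpha(x)$. Also $e^{6\kappa_0}<\cosh0.25$ and $e^{3\kappa_0}<\cosh0.175$. Hence both differences lie in $[-0.25,0.29]$ when the slack is at most $6\kappa$, which gives (P1). When the slack is at most $3\kappa$, both are at most $0.2$.

For (P2), let $z$ lie on $xy$ and put $r=|z-x'|$. Then $|x-z|\ge1-r$, so
\[
|x'-y|\le r+|x-y|-(1-r)\le2\beta(y)-0.8+2r.
\]
The hypothesis gives $r\ge1/20$. The statement for $y'$ is symmetric.

For (P3), note that \eqref{eq:layer} and $\ln2<0.7$ make (P2) applicable to all other starts and goals of the layer. Thus each endpoint of either segment is at least $1/20$ from the other segment. The distance between disjoint segments in the plane is attained at an endpoint of one of them, which proves the alternative.

Suppose that the segments cross at $p$, and let $\phi\in(0,\pi)$ be the angle between their directions. Put $q=|x-p|$, $q'=|x'-p|$, $h=|p-y|$ and $h'=|p-y'|$, and let $m$ be the least of these four numbers. The quantities
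\[
\delta=q+h'-|x-y'|,\qquad \delta'=q'+h-|x'-y|
\]
are positive, which is \eqref{eq:swap}. Moreover,
\[
\delta+\delta'+s(x,y')+s(x',y)=s(x,y)+s(x',y')\le6\kappa<0.031 .
\]
So (P1) applies to all four pairs. Since $q-q'=\delta+|x-y'|-|x'-y'|$, we obtain $|q-q'|\le0.58$, and likewise $|h-h'|\le0.58$. Now
\[
1\le|x-x'|\le|q-q'|+2\min(q,q')\sin(\phi/2),
\]
and the same holds for the goals. Therefore $2m\sin(\phi/2)\ge0.42$. By the law of cosines,
\[
\delta=\frac{4qh'\sin^2(\phi/2)}{q+h'+|x-y'|}\ge m\sin^2(\phi/2),
\]
and the same bound holds for $\delta'$. Hence $0.031>0.42\sin(\phi/2)$, which gives $\phi<9^\circ$.
\end{proof}

\section{One-Shot Pattern Formation Problem}\label{sec:prob}

Consider $n$ discs of diameter $d$ centred at $x_1,\dots,x_n$, and goals $y_1,\dots,y_n$. A \emph{one-shot plan} consists of a permutation $\pi$ and departure times $\tau_i\ge0$. The centre of the $i$th agent at time $t$ is
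\begin{equation}
z_i(t)=x_i+\min\big\{v\max(t-\tau_i,0),\ |x_i-y_{\pi(i)}|\big\}\,u(x_i,y_{\pi(i)}).
\end{equation}
The plan is \emph{collision-free} if $|z_i(t)-z_j(t)|\ge d$ for all $t$ and all $i\ne j$. This includes agents that are waiting and agents that have arrived. The completion time is $T=\max_i(\tau_i+|x_i-y_{\pi(i)}|/v)$. The assumptions are as follows.
\begin{enumerate}[label=(A\arabic*)]
\item The agents are interchangeable, and the plane contains no obstacles.
\item The starts are $\Delta$-separated, and so are the goals. Distances from starts to goals are unrestricted.
\item One planner knows all starts and goals, and the agents share a clock.
\item An agent can start and stop instantly and can take any heading.
\end{enumerate}
The benchmark for $T$ is the bottleneck distance
\begin{equation}
B=\min_\pi\max_i|x_i-y_{\pi(i)}|.
\end{equation}
Every motion of speed at most $v$ that fills the goals takes time at least $B/v$, even if it uses curved paths and ignores collisions. The objective is a collision-free one-shot plan with $vT$ close to $B$.

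\section{Main Results}\label{sec:main}

In the algorithm and in all proofs of this section, units are chosen so that $\Delta=v=1$. Agents in the same layer will be separated in space, and agents in different layers by their timing.

\subsection{Goal and Departure Assignment Policy}

Reference pairs in a layer may cross. Exchanging the goals of crossing segments is the classical remedy, and it decreases the total length. One exchange can, however, load the slack of two pairs onto one, so repeated exchanges might destroy the wavefront. The next theorem excludes this.

\begin{theorem}\label{th:uncross}
The starts and goals of a $\kappa$-layer have a perfect matching in which every pair has slack at most $3\kappa$ and any two segments are at distance at least $1/20$.
\end{theorem}

\begin{proof}
Only starts and goals of the layer are considered. Call $(x,y)$ \emph{aligned} if its direction is within $9^\circ$ of the directions of both the reference pair containing $x$ and the reference pair containing $y$. Apply the row and column reduction of the Hungarian method to the aligned pairs:
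\[
f(x)=\min_y s(x,y),\qquad g(y)=\min_x\big(s(x,y)-f(x)\big),\qquad
\hat s(x,y)=s(x,y)-f(x)-g(y),
\]
where both minima run over aligned pairs. Reference pairs are aligned, so $f$ and $g$ take values in $[0,\kappa]$. Aligned pairs have $\hat s\ge0$. Every goal belongs to an aligned pair with $\hat s=0$. So does every start $x$, because a goal attaining $f(x)$ has $g=0$.

Call a pair \emph{admissible} if it is aligned and $\hat s\le\kappa$. Reference pairs are admissible, and admissible pairs have slack at most $3\kappa$.

\smallskip
\emph{Claim. If admissible pairs $(x,y)$ and $(x',y')$ cross, then $(x,y')$ and $(x',y)$ are admissible.}
\smallskip

Given the claim, take a perfect matching of admissible pairs with least total length. By \eqref{eq:swap} it has no crossing, and (P3) proves the theorem. By symmetry, it suffices to prove the claim for $(x,y')$.

\emph{Step 1: a test for crossing.} Choose coordinates in which $u(x,y')$ points vertically upward. Let $\xi$ be the horizontal coordinate, with $\xi(x)=\xi(y')=0$ and $\xi>0$ at the crossing point. Then $\xi(y)>0$ and $\xi(x')>0$. The vector $y'-x$ is a positive combination of $u(x,y)$ and $u(x',y')$, so by (P3) both directions are within $9^\circ$ of upward. By alignment, every admissible pair containing $x$ or $y'$ has direction within $27^\circ$ of upward.

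Let $\mathcal X$ consist of $x$ and all starts admissible with $y'$. Let $\mathcal Y$ consist of $y'$ and all goals admissible with $x$. Since $s(x,y')\le6\kappa$ by \eqref{eq:swap}, all pairs in $\mathcal X\times\{y'\}$ and $\{x\}\times\mathcal Y$ have slack at most $6\kappa$.

The line through two distinct points of $\mathcal X$ makes an angle greater than $27^\circ$ with the vertical. Otherwise, name the points $p,p'$ so that $p'-p$ is within $27^\circ$ of upward. Then
\[
|p-y'|\ge\langle y'-p,\,u(p',y')\rangle\ge|p'-y'|+\cos54^\circ>|p'-y'|+0.54,
\]
contrary to (P1). The same argument applies to $\mathcal Y$. We deduce the following test.
\begin{quote}
$(*)$ If $p\in\mathcal X\setminus\{x\}$ and $q\in\mathcal Y\setminus\{y'\}$, then $\xi(p)$ and $\xi(q)$ are nonzero. If they have the same sign, the segments $xq$ and $py'$ cross.
\end{quote}
Indeed, the lines $xq$ and $py'$ are within $27^\circ$ of vertical, while the lines $xp$ and $y'q$ are not. If $\xi(p),\xi(q)>0$, then $p$ is strictly to the right of the line $xq$ and $y'$ is strictly to its left. Likewise, $q$ is strictly to the right of the line $py'$ and $x$ is strictly to its left. So the segments cross. The negative case is the mirror image.

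\emph{Step 2: $(x,y')$ is aligned.} Let $(x,y^\circ)$ be the reference pair containing $x$. We show that its direction is within $9^\circ$ of upward. This is clear if $y^\circ=y'$. If $\xi(y^\circ)<0$, the upward direction lies between $u(x,y^\circ)$ and $u(x,y)$, which differ by at most $9^\circ$ because $(x,y)$ is aligned. If $\xi(y^\circ)>0$, then $xy^\circ$ crosses $x'y'$ by $(*)$. Their directions differ by less than $9^\circ$ by (P3), and the upward direction lies between them. The reference pair containing $y'$ is treated in the same way, with starts and goals interchanged.

We have now shown, for \emph{any} two crossing admissible pairs, that both exchanged pairs are aligned.

\emph{Step 3: $\hat s(x,y')\le\kappa$.} Choose aligned pairs $(x,y^*)$ and $(x^*,y')$ with $\hat s=0$. They are admissible. If $y^*=y'$ or $x^*=x$, there is nothing to prove. Otherwise put
\[
(p,q)=\begin{cases}
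(x',y^*),&\text{if }\xi(y^*)>0,\\
(x^*,y),&\text{if }\xi(y^*)<0<\xi(x^*),\\
(x^*,y^*),&\text{if }\xi(y^*)<0\text{ and }\xi(x^*)<0.
\end{cases}
\]
In each case $(x,q)$ and $(p,y')$ are admissible, they cross by $(*)$, and at least one has $\hat s=0$. By Step 2 applied to these two pairs, $(p,q)$ is aligned, so $\hat s(p,q)\ge0$. Subtracting the weights and the values of $f$ and $g$ from \eqref{eq:swap} gives
\[
\hat s(x,y')\le\hat s(x,q)+\hat s(p,y')-\hat s(p,q)\le\kappa. \qedhere
\]
\end{proof}

Suppose that all reference pairs are partitioned into $\kappa$-layers. The associated \emph{layered plan} rematches each layer by Theorem \ref{th:uncross} and lets the agent at $x$ depart at time $-\alpha(x)$. If its goal is $y$, it arrives at time $\beta(y)+s(x,y)\le\beta(y)+3\kappa$. After the clock is shifted so that the first departure occurs at time zero,
\begin{equation}\label{eq:time}
T\le\max_x\alpha(x)+\max_y\beta(y)+3\kappa .
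\end{equation}
Algorithm \ref{alg} constructs a suitable partition and its layered plan.

\begin{algorithm}[!ht]
\caption{Goal and Departure Assignment ($\Delta=v=1$)}\label{alg}
\begin{algorithmic}[1]
\State Label the goals so that the identity minimizes $\sum_i e^{|x_i-y_{\pi(i)}|}$.
\State Obtain $a_i,b_i$ from Proposition \ref{pr:dual}, so that $\ell_i=b_i-a_i=e^{L_i}$.
\For{each $i$, in order of nonincreasing $\ell_i$}
\If{a previously created mark is within $\ell_i/20$ of $(a_i+b_i)/2$}
\State Let $M_i$ be such a mark.
\Else
\State Create the mark $M_i=(a_i+b_i)/2$.
\EndIf
\EndFor
\State Compute the weights \eqref{eq:weights} with $\theta_i=(M_i-a_i)/\ell_i$, and group equal marks into layers.
\State In each layer, assign goals by a shortest perfect matching of admissible pairs, with $\kappa=\kappa_0$.
\State Set $\tau_i=\max_x\alpha(x)-\alpha(x_i)$.
\end{algorithmic}
\end{algorithm}

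\subsection{Result on Collision Avoidance and Completion Time}

As in \cite{kumar}, the common speed turns an inequality between distances into a statement about which agent passes first.

\begin{proposition}\label{pr:gap}
Let $(x,y)$ and $(x',y')$ be the moves of two distinct agents in a layered plan, and let $0<\rho\le1/20$. Put $\alpha=\alpha(x)$ and $\beta=\beta(y')$. The two agents always remain at least $\rho$ apart if
\begin{equation}\label{eq:gap}
|x-y'|\ge\alpha+\beta+3\kappa+\rho
\quad\text{and}\quad
|x-y'|\ge2\max(\alpha,\beta)-0.7 .
\end{equation}
In particular, this is so if $x=x_i$, $y'=y_j$, and some chart containing $i$ and $j$ has
\begin{equation}\label{eq:marks}
M_j-M_i\ge\gamma\min\big(e^{2\alpha},e^{2\beta}\big),
\quad\text{where}\quad
\tfrac12\ln(1+2\gamma)\ge3\kappa+\rho .
\end{equation}
\end{proposition}

\begin{proof}
Let $z,z'$ be the positions of the two agents at time $t$ on the unshifted clock. If $-\alpha\le t\le\beta+3\kappa$, then $|x-z|\le t+\alpha$ and $|z'-y'|\le\beta+3\kappa-t$. The first inequality in \eqref{eq:gap} gives $|z-z'|\ge\rho$. If $t<-\alpha$, then $z=x$, which is at least $1/20$ from the segment $x'y'$ by the second inequality and (P2). If $t>\beta+3\kappa$, then $z'=y'$, which is likewise at least $1/20$ from the segment $xy$.

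For the last statement, let $E_+\ge E_-$ be the numbers $e^{2\alpha},e^{2\beta}$ in order. By \eqref{eq:key} and \eqref{eq:marks},
\[
e^{|x-y'|}\ge\tfrac12\big(E_++(1+2\gamma)E_-\big)
\ge\max\Big\{\sqrt{1+2\gamma}\;e^{\alpha+\beta},\ \tfrac12E_+\Big\},
\]
which implies \eqref{eq:gap}.
\end{proof}

\begin{theorem}\label{th:main}
Let the starts and the goals be two $36d$-separated sets of $n$ points in the plane. Algorithm \ref{alg}, run with $\Delta=36d$, returns a collision-free one-shot plan with
\[
vT\le B+36d\ln n+4d .
\]
The plan also satisfies $vT\le\max_{i,j}|x_i-y_j|+4d$.
\end{theorem}

\begin{proof}
In the normalized units, $d=1/36$. The numbers $a_i,b_i$ form a chart on all indices, and $|\theta_i-\frac12|\le\frac1{20}$. Hence
\[
s(x_i,y_i)=-\tfrac12\ln\big(4\theta_i(1-\theta_i)\big)\le\kappa_0,
\qquad
\max\big(e^{2\alpha(x_i)},e^{2\beta(y_i)}\big)\le1.1\,\ell_i .
\]
By \eqref{eq:key}, each group of equal marks is a $\kappa_0$-layer. Agents in the same layer stay at least $1/20$ apart by Theorem \ref{th:uncross}.

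Next, suppose that $M_i\ne M_j$, and that $M_j$ was created later, by the index $k$. Then $|M_i-M_j|>\ell_k/20$. Also $\ell_k\ge\ell_j$, since $j$ was not processed before $k$. Thus any two different marks satisfy
\[
|M_i-M_j|\ge\tfrac1{20}\min(\ell_i,\ell_j)\ge\tfrac1{22}\min\big(e^{2\alpha(x_i)},e^{2\beta(y_j)}\big).
\]
Take two agents in different layers. Let $x_i$ be the start of the one whose layer has the smaller mark, and let $y_j$ be the assigned goal of the other. Since
\[
\tfrac12\ln\tfrac{12}{11}-3\kappa_0>0.0435-0.0151>\tfrac1{36},
\]
condition \eqref{eq:marks} holds with $\gamma=1/22$ and $\rho=1/36$. So the plan is collision-free.

Finally, \eqref{eq:time} gives
\[
T\le\max_iL_i+\ln1.1+3\kappa_0<\max_iL_i+\tfrac4{36}.
\]
Comparison with a bottleneck-optimal assignment gives $\sum_ie^{L_i}\le ne^B$, so $\max_iL_i\le B+\ln n$. Restoring the units proves both bounds.
\end{proof}

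\subsection{Result on Independence of the Swarm Size}

The term $\ln n$ arises because a global optimum may lengthen one move in order to shorten many distant ones. It can be removed by optimizing only locally. There is then no global chart, and the layers of neighbouring regions must be interleaved.

\begin{theorem}\label{th:local}
There are absolute constants $K$ and $C$ with the following property. For any $n$ and any two $Kd$-separated sets of $n$ starts and $n$ goals in the plane, there is a collision-free one-shot plan with
\[
vT\le B+Cd\ln(2+B/d).
\]
\end{theorem}

\begin{proof}
The constants are not optimized. Take $K=10^{20}$, so that $d=10^{-20}$ in the normalized units, and put
\[
\varepsilon=10^{-11},\qquad\kappa=4\varepsilon^2,\qquad
S=4B+1000,\qquad\Lambda=B+2\ln(15S/\varepsilon^2).
\]
Then $2\Lambda+3\le2B+4\ln S+217\le S$. Tile the plane by a grid of half-open squares of side $S$. The \emph{home} of an index is the square containing its start. For a square $Q$, let $J_Q$ be the set of indices whose home is $Q$ or one of its eight neighbours. Their starts are within $5S$ of one another.

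\emph{Step 1: local charts.} Begin with a bottleneck-optimal assignment. Whenever a cyclic exchange of goals within some $J_Q$ reduces the sum of $e^{\text{length}}$ over the participating agents to less than $e^{-\varepsilon^2}$ times its former value, perform it. The process ends, since the total cost decreases strictly.

To bound the final lengths, we use a decaying weight as in Conway's solitaire-army argument \cite{conway}. Let $\mu=\varepsilon^2/(5S)$ and
\[
\Phi_i=\sum_je^{L_j-\mu|x_j-x_i|},
\]
where $L_j$ is the current length assigned to $x_j$. The factors $e^{-\mu|x_j-x_i|}$ vary by a ratio of at most $e^{\varepsilon^2}$ over each $J_Q$. Hence every exchange decreases every $\Phi_i$. A disc of radius $r$ contains at most $(2r+1)^2$ starts, so at the end
\[
e^{L_i}\le\Phi_i\le e^B\int_0^\infty\mu e^{-\mu r}(2r+1)^2\,dr\le\frac{9e^B}{\mu^2}=e^\Lambda .
\]
Use the final assignment as the reference pairs, and set $\ell_i=e^{L_i-\varepsilon^2}$. On $J_Q$, consider the costs $c_{ii}=\ell_i$ and $c_{ij}=e^{|x_i-y_j|}$ for $i\ne j$. No cycle improves on the identity, so the identity is optimal. Proposition \ref{pr:dual} gives a chart $(a_i^Q,b_i^Q)$ on $J_Q$ with $b_i^Q-a_i^Q=\ell_i$. Since $\ell_i$ does not depend on $Q$, a choice of $\theta_i$ gives the same weights in all charts containing $i$, and a mark $M_i^Q=a_i^Q+\theta_i\ell_i$ in each.

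\emph{Step 2: choice of marks.} Colour the squares $1,2,3,4$ by the parities of their grid coordinates, so that neighbours have different colours. For a square $Q$ of colour $r$, put $\nu_Q=100^{-r}\varepsilon$. The least of these values is $\nu=10^{-19}$. Let $\lambda_i$ be the integer power of $2$ with $\lambda_i\le\ell_i<2\lambda_i$.

For an index $i$ with home $Q$, we choose $\theta_i$ with $|\theta_i-\frac12|\le\varepsilon$ so that
\begin{enumerate}[label=(\roman*)]
\item $M_i^Q$ is an odd multiple of $\nu_Q\lambda_i$;
\item for each neighbour $R$ of $Q$ of smaller colour, $M_i^R$ is at distance at least $\nu_R\lambda_i/100$ from the lattice $(\nu_R\lambda_i/2)\mathbb Z$.
\end{enumerate}
To do so, let $\theta_i\ell_i$ range over the interval of length $\varepsilon\lambda_i$ centred at $\ell_i/2$. This length is a multiple of each lattice period in (ii). For each $R$, the values that put $M_i^R$ within $\nu_R\lambda_i/50$ of the lattice therefore fill a fraction $2/25$ of the interval. There are at most eight such $R$, so some value avoids all these sets. Moving it by at most $\nu_Q\lambda_i$ achieves (i). Since $\nu_Q\le\nu_R/100$, condition (ii) holds after the move, and so does $|\theta_i-\frac12|\le\varepsilon$.

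\emph{Step 3: layers.} By (i), indices with the same home and the same home mark have the same $\lambda_i$, which we call their scale. Put two such indices in one group if, for every $R$ in (ii), their marks in the chart of $R$ lie between the same two consecutive lattice points. The home chart gives \eqref{eq:layer} within a group, and
\[
s(x_i,y_i)=\varepsilon^2-\tfrac12\ln\big(4\theta_i(1-\theta_i)\big)\le\kappa .
\]
So the groups are $\kappa$-layers. Their layered plan has $T\le\Lambda+1$ by \eqref{eq:time}. In the original units, this is the asserted time bound.

\emph{Step 4: clearance.} Agents in the same layer are safe by Theorem \ref{th:uncross}. Each agent stays within $\Lambda+1$ of its start. Hence agents whose homes are neither equal nor neighbouring stay at least $S-2\Lambda-2\ge1$ apart.

It remains to consider distinct layers $\mathcal A,\mathcal A'$ with equal or neighbouring homes $Q,Q'$ and scales $\lambda,\lambda'$. If $Q\ne Q'$, assume that $Q$ has the smaller colour.

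\textit{Case 1: $Q=Q'$ and the home marks differ.} By (i), they differ by at least $\nu_Q\min(\lambda,\lambda')$.

\textit{Case 2: $Q=Q'$ and the home marks agree.} For some $R$ in (ii), a lattice point separates the marks of $\mathcal A$ from those of $\mathcal A'$ in the chart of $R$. All these marks are at least $\nu_R\lambda/100\ge\nu\lambda$ from it.

\textit{Case 3: $Q\ne Q'$ and $\lambda\ge\lambda'/2$.} In the chart of $Q$, the common mark of $\mathcal A$ lies in $(\nu_Q\lambda'/2)\mathbb Z$. All marks of $\mathcal A'$ lie on one side of it, at distance at least $\nu_Q\lambda'/100\ge\nu\lambda'$.

In each of these three cases there is a chart in which all marks of one layer exceed all marks of the other by at least $\nu\min(\lambda,\lambda')$. Since $e^{2\alpha(x_i)}$ and $e^{2\beta(y_i)}$ are less than $3\lambda_i$, the first part of \eqref{eq:marks} holds with $\gamma=\nu/3$. The second holds with $\rho=d$, because $\frac12\ln(1+2\nu/3)-12\varepsilon^2>10^{-20}$.

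\textit{Case 4: $Q\ne Q'$ and $\lambda\le\lambda'/4$.} Let the two moves be $(x_i,y_{i'})$ in $\mathcal A$ and $(x_j,y_{j'})$ in $\mathcal A'$. In the chart of $Q$, we have $M_i=M_{i'}$ and $|M_j-M_{j'}|\le\varepsilon\lambda'$. So at least one of $M_{j'}-M_i$ and $M_{i'}-M_j$ is at least $-\varepsilon\lambda'$. Let $(x,y')$ be the corresponding pair $(x_i,y_{j'})$ or $(x_j,y_{i'})$, and let $E_+\ge E_-$ be $e^{2\alpha(x)},e^{2\beta(y')}$ in order. Then
\[
E_+\ge(1-2\varepsilon)\lambda',\qquad E_-\le(1+2\varepsilon)\lambda'/2\le0.51E_+ .
\]
By \eqref{eq:key},
\[
e^{|x-y'|}\ge(1-4\varepsilon)\frac{E_++E_-}{2}
\ge\max\Big\{1.05\sqrt{E_+E_-},\ e^{-0.7}E_+\Big\}.
\]
Thus \eqref{eq:gap} holds with $\rho=d$.

In all four cases, Proposition \ref{pr:gap} shows that the agents do not collide.
\end{proof}

\begin{remark}
At separation $Kd$, one-shot plans are therefore within an absolute constant factor of the optimal time on every instance. If $B\le Kd/3$, a bottleneck-optimal assignment with simultaneous departure is already safe. Otherwise Theorem \ref{th:local} gives $vT=O(B)$. The factor tends to $1$ as $B/d\to\infty$, uniformly in $n$.
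\end{remark}

\subsection{Computational Complexity}

Algorithm \ref{alg} solves one assignment problem of size $n$, and then one per layer, with sizes summing to $n$. The marks and admissible pairs take $O(n^2)$ operations. The total is $O(n^3)$, the same order as for CAPT \cite{capt}. This counts arithmetic operations, comparisons, square roots, exponentials and logarithms of real numbers. It is not a bound on bit complexity, and the exponential costs call for extended precision when distances are large compared with $\Delta$. The construction in Theorem \ref{th:local} is finite, but no polynomial running time is claimed for it.

\subsection{Discussion}

For circular formation, let the agents start inside a circle of radius $R$ with $R\sin(\pi/n)\ge18d$, pairwise at least $36d$ apart. Theorem \ref{th:main} takes them to the vertices of any inscribed regular $n$-gon, with
\[
vT\le\min\{B+36d\ln n,\ 2R\}+4d .
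\]
The theorem applies equally to nonconvex boundaries, nested rings and filled shapes, as long as the goals are $36d$-separated. The pattern need not enclose the swarm.

Bounded communication delays can be absorbed by a safety margin. Suppose that each departure is late by an unknown amount in $[0,\delta]$. Any two agents are then at their nominal positions for two times that differ by at most $\delta$, so the clearance falls by at most $v\delta$. It suffices to apply Theorem \ref{th:main}, including its separation hypothesis, with $d+v\delta$ in place of $d$.

The guarantees have a cost in spacing. The separation $36d$ is much larger than the $\sqrt2\,d$ needed with individually chosen speeds \cite{capt}, and the constant in Theorem \ref{th:local} is of theoretical interest only. Also, (P3) and Theorem \ref{th:uncross} rely on planarity, so nothing is claimed in three dimensions.

\section{Illustrative Examples}\label{sec:ex}

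The following examples are analytic. In each, $v=1$, the numbers $\Delta\ge d>0$ are arbitrary and fixed, and $L$ is sufficiently large. A larger separation therefore removes none of these obstructions.

\subsection{Example 1: Waiting Is Necessary}

Take starts $(0,\pm\Delta/2)$ and goals $(L,0)$ and $(L+\Delta,0)$, and let both agents depart at time zero. Under either assignment, the agent bound for the farther goal reaches abscissa $L$ at a time at least $L$. It is then within $\Delta^2/(2L)$ of $(L,0)$. At that time the other agent is within $\sqrt{L^2+\Delta^2/4}-L\le\Delta^2/(8L)$ of the same point. Their distance is less than $\Delta^2/L$, so they collide.

\subsection{Example 2: An Excess of Order $d$ Is Necessary}

Take
\[
x_1=(0,\Delta/2),\quad x_2=(-d/2,-\Delta/2),\quad
y_1=(L,-\Delta/2),\quad y_2=(L-d/2,\Delta/2).
\]
Then $B\le\sqrt{L^2+\Delta^2}\le L+\Delta^2/(2L)$. A plan that sends $x_2$ to $y_1$ has $T\ge L+d/2$. In the other assignment the two segments have equal length, and their midpoints are $d/2$ apart. When one agent is at its midpoint, the other is within $|\tau_1-\tau_2|$ of its own. Safety thus requires $|\tau_1-\tau_2|\ge d/2$, and again $T\ge L+d/2$. For large $L$, every collision-free one-shot plan has $T\ge B+d/3$.

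\subsection{Example 3: Bottleneck Assignments Can Force a Linear Excess}

For $1\le i\le n$, let $u_i$ be the unit vector at angle $2i\Delta/L$, and take
\[
x_i=-(L+id/n)\,u_i,\qquad y_i=(L-id/n)\,u_i .
\]
For large $L$, both sets are $\Delta$-separated. Also $|x_i-y_i|=2L$ and
\[
|x_i-y_j|=2L+(i-j)d/n+O(1/L).
\]
Every permutation other than the identity uses a pair with $i>j$. Hence the identity is the unique bottleneck-optimal assignment, and $B=2L$.

All its segments contain the origin, and in a collision-free plan the agents must visit the origin at times at least $d$ apart. The first visit occurs no earlier than time $L$, and the last visitor still has at least $L-d$ to travel. Every collision-free one-shot plan with this assignment therefore has
\[
T\ge B+(n-2)d .
\]
When $\Delta\ge36d$, Theorem \ref{th:main} achieves $T\le B+36d\ln n+4d$ on the same instance. Adding delays to the assignment of \cite{scram} thus cannot give the results of this article, and the goals must be reassigned.

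\section{Conclusion}\label{sec:con}

In the obstacle-free plane, discs that start at least $36$ diameters apart can form any equally well separated pattern with one delayed straight move each, all at the same speed. The time lost relative to unconstrained motion is at most logarithmic in the number of agents. At a much larger constant separation, it is at most logarithmic in $2+B/d$, whatever the number of agents. The worst-case excess lies between a constant multiple of $d$ and these logarithmic bounds, and its exact order remains open. So do the smallest sufficient separation and the corresponding problem in three dimensions.

\end{document}
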